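\documentclass[a4paper,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{bm,cite,amssymb}
\usepackage[cmex10]{amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\upp}{\rho^{\mathrm{upp}}}
\newcommand{\Q}{\bm Q^{(T)}}
\newcommand{\Qch}{\bm Q^{(T)}_{\mathrm{ch}}}
\newcommand{\Qc}{\bm Q^{(T)}_{\mathrm{const}}}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{Optimality of Chebyshev Steps via One Weighted Mean:\\
A Short Proof of Convergence Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chebyshev steps are step sizes that accelerate gradient descent (GD) on a
quadratic function without momentum. Takabe and Wadayama used them to interpret
deep-unfolded GD. Their main result is that these steps minimize an upper bound
on the spectral radius of the iteration and strictly outperform the best
constant step. We prove both assertions by a single averaging argument. On the
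unit circle, the Chebyshev steps correspond to a binomial $c(1+z^{2T})/2$, and
$c$ is a weighted mean of values of the polynomial of any other step-size
sequence. The argument uses the factor theorem and a geometric sum. It needs no
theory of Chebyshev polynomials, no sign alternation, and no interpolation
formula. It also covers complex steps and gives uniqueness and the exact rate.
\end{abstract}

\section{Introduction}

Deep unfolding treats the parameters of an iterative algorithm as weights to be
trained. When it is applied to gradient descent (GD) on a quadratic function,
the trained step sizes are far from constant, and convergence becomes faster.

Takabe and Wadayama~\cite{TW} interpreted this behavior through
\emph{Chebyshev steps}. Their main result has two parts. First, among all
sequences of $T$ step sizes, the Chebyshev steps minimize a natural upper bound
on the spectral radius~\cite[Thm.~1]{TW}. Second, for $T\ge2$, their spectral
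radius is strictly below that of the best constant step~\cite[Thm.~2]{TW}.
The underlying minimax property is classical. Its use in iterative methods goes
back to Flanders and Shortley~\cite{FS} and Young~\cite{Young}, and it reappears
in average consensus~\cite{Yi} and in the design of learning
rates~\cite{AGZ,AP}.

The goal of this study is to prove that result with as few ingredients as
possible. The contributions are 1) a proof of the first part by one weighted
mean over roots of unity, and 2) a proof of the second part that only observes
that one term of the same mean is smaller than the largest. The theorems are
known; what we offer is the proof. Its debts to earlier work, especially that of
Visser~\cite{V45,V46} and Salzer~\cite{Salzer}, are described below.

Section~\ref{sec_pre} fixes the setting and reviews existing proofs.
Section~\ref{sec_main} states the results and compares the arguments.
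Section~\ref{sec_ext} records the consequence for fixed-point iterations, and
Section~\ref{sec_con} concludes. The appendices contain the complete proofs,
none of which relies on a cited result.

\section{Preliminaries}\label{sec_pre}

\subsection{Notation}

As in~\cite{TW}, $\bm A\in\mathbb C^{n\times n}$ is Hermitian with eigenvalues
$0<\lambda_1\le\dots\le\lambda_n$, and $\lambda_1\ne\lambda_n$. We put
\[
\kappa:=\lambda_n/\lambda_1,\qquad \lambda_\pm:=(\lambda_n\pm\lambda_1)/2,
\]
and write $\rho(\cdot)$ for the spectral radius. An integer $T\ge1$ is fixed,
and $\Omega:=\{e^{\mathrm i\pi j/T}:0\le j<2T\}$ is the set of $2T$th roots of
unity. Summing a geometric progression gives
\begin{equation}
\sum_{\omega\in\Omega}\omega^k
=\frac{e^{2\pi\mathrm ik}-1}{e^{\mathrm i\pi k/T}-1}=0
\qquad(0<k<2T).\label{eq_geo}
\end{equation}

\subsection{Gradient descent with periodic steps}

GD for $\bm x^{\rm H}\bm A\bm x/2$ is the iteration
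$\bm x^{(t+1)}=(\bm I_n-\gamma_t\bm A)\bm x^{(t)}$. If the steps
$\gamma_0,\dots,\gamma_{T-1}$ are used cyclically, each period multiplies the
iterate by
\[
\Q:=\beta_T(\bm A),\qquad
\beta_T(\lambda):=\prod_{t=0}^{T-1}(1-\gamma_t\lambda).
\]
Diagonalizing $\bm A$ shows that $\rho(\Q)=\max_i|\beta_T(\lambda_i)|$, which is
at most
\[
\upp(\Q):=\max_{\lambda\in[\lambda_1,\lambda_n]}|\beta_T(\lambda)|.
\]
The best constant step is $\gamma_t=1/\lambda_+$. Its matrix $\Qc$ satisfies
\begin{equation}
\rho(\Qc)=\max_i|1-\lambda_i/\lambda_+|^T=(\lambda_-/\lambda_+)^T.
\label{eq_const}
\end{equation}

\subsection{Brief review of existing proofs}\label{sec_rev}

The two standard proofs of the minimax property share a preparation. One shows
that $\cos T\theta$ is a polynomial $C_T$ in $\cos\theta$, finds its zeros and
its $T+1$ alternating extreme values, and rescales it to
$[\lambda_1,\lambda_n]$.

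\subsubsection{Alternation}
If a better polynomial existed, its difference from the rescaled $C_T$ would
change sign $T$ times. The intermediate value theorem and the common value at
the origin would then give too many zeros. This is the proof
in~\cite[App.~B]{TW}. The comparison with the constant step is a separate
computation there, which uses a closed form in $\sqrt\kappa$ and Vandermonde's
identity~\cite[Apps.~C, D]{TW}. Once the closed form is available, that
computation can be shortened to the familiar inequality
$\cosh Tu>\cosh^Tu$ for $u>0$ and $T\ge2$.

\subsubsection{Lagrange interpolation}
One interpolates a competitor at the extreme points, determines the signs of the
Lagrange basis polynomials at the origin, and matches them with the signs of
$C_T$. This route also gives uniqueness. See~\cite[Ch.~2]{Rivlin} for the
classical theory and~\cite[Thm.~4.7]{ZC} for a recent proof of this kind.

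\subsubsection{Averaging on the circle}
For polynomials with a fixed \emph{leading coefficient},
Visser~\cite{V45,V46} obtained Chebyshev's inequality by passing to the unit
circle, where a uniform average over roots of unity isolates the outermost
coefficients. We borrow this idea. It does not apply as it stands, because the
leading coefficient of $\beta_T$ is free. Weights on equally spaced points are
also used in~\cite[Sec.~4]{JSY}, for a different minimax problem on the circle.

\section{Chebyshev steps for gradient descent}\label{sec_main}

This section states the two parts of the main result and explains how one
identity yields both.

\subsection{Optimality of Chebyshev steps}

The Chebyshev steps of length $T$ are
\begin{equation}
\gamma_t^{ch}:=\left[\lambda_++\lambda_-\cos\frac{(2t+1)\pi}{2T}\right]^{-1}
\quad(0\le t<T).\label{eq_step}
\end{equation}
We denote their polynomial by $\beta_T^{ch}$ and their matrix by $\Qch$.

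\begin{theorem}\label{thm_step}
Let $T\ge1$. Every choice of $\gamma_0,\dots,\gamma_{T-1}\in\mathbb C$ satisfies
\[
\upp(\Qch)\le\upp(\Q).
\]
Equality holds only for a permutation of the Chebyshev steps.
\end{theorem}

Appendix~\ref{app_1} gives the proof. The idea is that all the polynomials
$\beta_T$ agree at the origin. Dividing the difference of two of them by
$\lambda$ therefore lowers its degree by one, which is exactly enough for
(\ref{eq_geo}) to annihilate it on the circle. The divisor is positive on
$[\lambda_1,\lambda_n]$, so the resulting identity is a weighted mean.

\subsection{Convergence analysis}

For real steps, $\Q$ is Hermitian, so $\rho(\Q)$ is the worst-case factor by
which one period multiplies the Euclidean error. For the Chebyshev steps, one
substitution evaluates it (App.~\ref{app_rate}).

\begin{lemma}\label{lem_rate}
Define $u>0$ by $\cosh u=(\kappa+1)/(\kappa-1)$. Then
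\[
\rho(\Qch)=\upp(\Qch)=\sech(Tu).
\]
\end{lemma}

This recovers~\cite[Lem.~2]{TW}. The factor per iteration,
$[\sech(Tu)]^{1/T}$, tends to $e^{-u}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ as
$T\to\infty$. The second part of the main result is the following.

\begin{theorem}\label{thm_main}
The strict inequality $\rho(\Qch)<\rho(\Qc)$ holds whenever $T\ge2$.
\end{theorem}

Its proof, in App.~\ref{app_2}, does not need Lemma~\ref{lem_rate}.

\subsection{Example}

Take $T=2$, $\lambda_1=1$, and $\lambda_n=9$. The weighted mean of
App.~\ref{app_1} becomes
\[
\frac{45}{68}\,\beta_2(1)+\frac{18}{68}\,[-\beta_2(5)]
+\frac{5}{68}\,\beta_2(9)=\frac{8}{17},
\]
whatever the two steps are. Hence one of the three averaged values has modulus
at least $8/17$. For the Chebyshev steps, all three equal $8/17$. For the
constant step $1/5$, the middle value is $0$, which forces the other two up to
$16/25$.

\subsection{Comparison with existing proofs}

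Each stage of the standard proofs is replaced by a smaller one.
\begin{enumerate}
\item The construction of $C_T$ and the study of its zeros and extrema reduce to
one remark: the steps (\ref{eq_step}) correspond to the roots of $1+z^{2T}$.
\item No signs have to be tracked, because this binomial is constant on
$\Omega$.
\item The intermediate value argument, or the interpolation formula with its
sign analysis, is replaced by (\ref{eq_geo}). The weights are visibly positive.
\item Theorem~\ref{thm_main} needs no closed form. It comes down to
$|\cos(\pi/T)|<1$.
\end{enumerate}

The interpolation proof is the closest relative of ours. Indeed, after conjugate
roots of unity are merged, our identity (\ref{eq_mean}) amounts to Salzer's
barycentric formula~\cite{Salzer} evaluated at the origin. We therefore claim no
novelty for the identity itself. The simplification lies in reaching it
directly, by inserting the weight $1/\lambda$ into Visser's average. We are not
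aware of an earlier proof of the two theorems in this form.

\section{Extension to fixed-point iterations}\label{sec_ext}

For completeness, we also recover the local rate in~\cite[Thm.~3]{TW}. Let
$f:\mathbb R^n\to\mathbb R^n$ be differentiable at a fixed point $\bm x^*$, with
Jacobian matrix $\bm J^*$. Suppose that $\bm A:=\bm I_n-\bm J^*$ is as in
Sec.~\ref{sec_pre}. Chebyshev-periodical successive over-relaxation is the
iteration
\begin{equation}
\bm x^{(t+1)}=\bm x^{(t)}
+\gamma^{ch}_{t\bmod T}\bigl(f(\bm x^{(t)})-\bm x^{(t)}\bigr).\label{eq_psor}
\end{equation}

\begin{theorem}\label{thm_psor}
If the iterates (\ref{eq_psor}) converge to $\bm x^*$ without reaching it, then
\[
\limsup_{k\to\infty}
\frac{\|\bm x^{((k+1)T)}-\bm x^*\|_2}{\|\bm x^{(kT)}-\bm x^*\|_2}
\le\sech(Tu).
\]
\end{theorem}

We use the upper limit so as not to assume that the ratio converges. The proof
in App.~\ref{app_3} is the linearization of~\cite{TW}, phrased with the chain
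rule.

\section{Conclusion}\label{sec_con}

Up to sign, the contraction factor of the Chebyshev steps is a weighted mean of
signed values of any competing polynomial $\beta_T$. A mean cannot exceed its
largest term in modulus, which gives optimality. For the constant step, the
terms have unequal moduli, which gives strict acceleration.

\appendices

\section{Proof of Theorem~\ref{thm_step}}\label{app_1}

Put
\[
\mu(z):=\lambda_++\lambda_-\frac{z+z^{-1}}2,\qquad
P(z):=z^T\beta_T(\mu(z)).
\]
Then $P$ is a polynomial of degree at most $2T$. Since
$\mu(e^{\mathrm i\theta})=\lambda_++\lambda_-\cos\theta$ ranges over
$[\lambda_1,\lambda_n]$, we have $\upp(\Q)=\max_{|z|=1}|P(z)|$.

By (\ref{eq_step}), the polynomial $P_{\rm ch}$ of the Chebyshev steps vanishes
at $e^{\pm\mathrm i(2t+1)\pi/(2T)}$ for $0\le t<T$. These are the $2T$ roots of
$1+z^{2T}$. Hence, for some constant $c$,
\begin{equation}
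P_{\rm ch}(z)=c\,\frac{1+z^{2T}}2,\qquad\upp(\Qch)=|c|.\label{eq_bin}
\end{equation}

Since $\beta_T(0)=\beta_T^{ch}(0)$, we can write
$\beta_T(\lambda)-\beta_T^{ch}(\lambda)=\lambda q(\lambda)$ with $\deg q<T$.
Thus
\begin{equation}
\frac{P(z)-P_{\rm ch}(z)}{\mu(z)}=z^Tq(\mu(z))\label{eq_diff}
\end{equation}
is a linear combination of $z,z^2,\dots,z^{2T-1}$, and by (\ref{eq_geo}) its sum
over $\Omega$ is zero. As $P_{\rm ch}=c$ on $\Omega$, this reads
\begin{equation}
\sum_{\omega\in\Omega}\frac{P(\omega)-c}{\mu(\omega)}=0.\label{eq_mean}
\end{equation}
In other words, \emph{$c$ is a weighted mean of the values $P(\omega)$}, with
positive weights proportional to $1/\mu(\omega)$. Therefore
$|c|\le\max_{\omega\in\Omega}|P(\omega)|\le\upp(\Q)$, which
proves~\cite[Thm.~1]{TW}.

For the additional uniqueness claim, suppose that $\upp(\Q)=|c|$. The values
$P(\omega)$ lie in the disk $\{w:|w|\le|c|\}$ and their mean $c$ is on its
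boundary, so they all equal $c$. The polynomial (\ref{eq_diff}) then has $2T$
zeros and degree less than $2T$, so it vanishes. Hence
$\beta_T=\beta_T^{ch}$, and the steps agree up to order.
\hfill\IEEEQEDclosed

\section{Proof of Lemma~\ref{lem_rate}}\label{app_rate}

Since $\cosh u=\lambda_+/\lambda_-$, we have $\mu(-e^u)=0$. Setting $z=-e^u$ in
(\ref{eq_bin}) gives $(-e^u)^T=c(1+e^{2Tu})/2$, so $|c|=\sech(Tu)$. Moreover,
$c=P_{\rm ch}(1)=\beta_T^{ch}(\lambda_n)$ is an eigenvalue of $\Qch$, so
$\rho(\Qch)$ attains its upper bound $|c|$.
\hfill\IEEEQEDclosed

\section{Proof of Theorem~\ref{thm_main}}\label{app_2}

Apply (\ref{eq_mean}) to the constant step. By (\ref{eq_const}),
\[
|P(e^{\mathrm i\theta})|
=\left|1-\frac{\mu(e^{\mathrm i\theta})}{\lambda_+}\right|^T
=\rho(\Qc)\,|\cos\theta|^T.
\]
Every $|P(\omega)|$ is thus at most $\rho(\Qc)$, and for $T\ge2$ the one at
$\omega=e^{\mathrm i\pi/T}$ is strictly smaller. As all the weights are
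positive, $\rho(\Qch)\le|c|<\rho(\Qc)$.
\hfill\IEEEQEDclosed

\section{Proof of Theorem~\ref{thm_psor}}\label{app_3}

For $0\le t<T$, the $t$th update in (\ref{eq_psor}) fixes $\bm x^*$ and has
Jacobian matrix $\bm I_n-\gamma_t^{ch}\bm A$ there. By the chain rule, the map
$\Phi$ that performs one period satisfies
\[
\Phi(\bm x)-\bm x^*=\Qch(\bm x-\bm x^*)+o(\|\bm x-\bm x^*\|_2).
\]
The matrix $\Qch$ is Hermitian, so its operator norm is $\sech(Tu)$ by
Lemma~\ref{lem_rate}. Put $\bm x=\bm x^{(kT)}$, take norms, divide by
$\|\bm x^{(kT)}-\bm x^*\|_2$, and let $k\to\infty$.
\hfill\IEEEQEDclosed

\end{document}
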